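# The Price of Convex Pretraining in Safe Contextual Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe contextual optimization seeks a low-cost decision rule that satisfies a chance constraint. Calibration can make a pretrained rule feasible, but it cannot recover information that pretraining has discarded. We ask how many outputs a model trained with a convex loss needs before post-processing can bring it within $\varepsilon$ of the *global* constrained optimum. We consider exact population-level pretraining, bounded $d$-dimensional decisions, Lipschitz costs, convex Lipschitz constraints, and a strictly safe reference decision. For fixed $d\ge2$ and a fixed risk level of at most $1/4$, the worst-case answer is $\varepsilon^{-2d/(d+1)}$, up to logarithmic factors. The upper bound uses a *random* loss that combines least squares with quantile regression at random levels. The lower bound needs only one linear constraint. It holds on a single distribution against all convex losses and all post-processing, even if both are designed for that distribution. Randomization is necessary: a fixed convex loss that works for every distribution needs more than $(c/(d\varepsilon))^{(d+1)/2}$ outputs, whereas the number for the random loss is at most linear in $d$.

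## 1 Introduction

Contextual optimization learns a map from observed information to a decision. A common design first fits a predictor with a convex loss and then turns its output into a decision. For linear costs and known constraints, this design loses nothing at the population level, because the $d$ conditional mean costs determine an optimal decision (see Elmachtoub & Grigas, 2022).

The situation is less clear when the decision must satisfy an uncertain constraint with high probability. The pretrain-then-calibrate framework of Anonymous (2026) makes any pretrained rule feasible by moving it toward a safe reference. Its calibration guarantee compares cost only with other rules on that path. Its global guarantee requires nearly solving an empirical chance-constrained program, which is generally nonconvex. This leaves a basic question: can convex pretraining followed by calibration approach the global optimum, and how much must the model predict?

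**Main Idea and Contributions.** We measure a pretraining method by the number $k$ of real outputs of its predictor. In the setting of Section 2 and Assumption 1, we prove three results. The lower bounds assume $d\ge2$ and a risk level of at most $1/4$.

1. **A random convex loss suffices.** With the other parameters fixed, $k=O\big((d\varepsilon^{-2}\log(1/\varepsilon))^{d/(d+1)}\big)$ outputs give feasibility and excess cost $\varepsilon$ with high probability (Theorem 1). Calibration mixes two rules from a finite list, consisting of a one-parameter path and the reference.
2. **The exponent is optimal.** On one distribution, every convex loss needs $\Omega_d(\varepsilon^{-2d/(d+1)}/\log(1/\varepsilon))$ outputs, whatever calibration follows (Theorem 2).
3. **Fixed losses suffer a curse of dimensionality.** A nonrandom convex loss that works for all distributions needs more than $(c/(d\varepsilon))^{(d+1)/2}$ outputs (Theorem 3).

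The main difficulty is the second result. The standard lower-bound argument for convex surrogates fixes a loss and then finds distributions that it confuses. Theorems 1 and 3 show that a random loss can escape this argument by an exponential factor. We instead hide a profitable decision in Gaussian noise, and show that the minimizer of *any* low-dimensional convex loss is nearly independent of its location.

Appendix A discusses earlier work and the origins of the tools used here.

## 2 Methodology

Let $(x,z)\sim P$ be a context and an outcome, taking values in standard Borel spaces. A decision $w\in\Omega\subseteq\mathbb R^d$ has cost $c(w,z)$ and is safe when $g(w,z)\le0$. For a possibly randomized rule $\boldsymbol w$, write
$$C(\boldsymbol w)=\mathbb E\,c(\boldsymbol w(x),z),\qquad V(\boldsymbol w)=\mathbb P\{g(\boldsymbol w(x),z)>0\}.$$
The rule is *feasible* if $V(\boldsymbol w)\le\alpha$, where $\alpha\in(0,1)$. Our benchmark ranges over all rules:
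$$\mathrm{OPT}(P)=\inf\{C(\boldsymbol w):V(\boldsymbol w)\le\alpha\}.\tag{1}$$

**Convex pretraining.** A *convex loss with $k$ outputs* is a measurable function $\ell:\mathbb R^k\times\mathcal Z\to\mathbb R$ that is convex in $u$ and bounded in $z$ for each $u$. We require its conditional expectation to attain its minimum. The pretrained predictor $u(x)$ is the minimum-norm minimizer of
$$u\longmapsto\mathbb E[\ell(u,z)\mid x].$$
This models training with unlimited data and an unrestricted function class.

**Post-processing.** A rule is *based on $\ell$* if it has the form $h(u(x),\omega)$, where $\omega$ is independent randomness and $h$ is any measurable map into $\Omega$. This covers downstream robust optimization, interpolation toward a fixed reference, and calibration on independent validation data. In our lower bounds, $h$ may depend on $P$.

### 2.1 A Random Pretraining Loss

Fix $\varepsilon,\beta\in(0,1/2)$. The reference decision is $0$, and $\kappa$ is the Lipschitz constant of $g$ from Assumption 1 below. Set
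$$\eta=\frac{\varepsilon}{27},\qquad \Lambda=\log\frac{32(3\kappa/\eta)^d}{\alpha\eta\beta},\qquad M=\frac{\Lambda}{\alpha\eta^2}.$$
Let $\rho$ be the number $3\kappa(\kappa M)^{-1/(d+1)}$ clipped to $[\eta,1]$. Set $n=0$ if $\rho=\eta$, and $n=\lceil2M\rho\rceil$ otherwise.

**Safe rounding.** For $r\in(0,1]$, let $W_r\subseteq(1-r)\Omega$ be an $(r/\kappa)$-net of $(1-r)\Omega$ with at most $(3\kappa/r)^d$ points. Let $\pi_r(w)$ be a point of $W_r$ nearest to $(1-r)w$. The candidate decisions are $W=W_\eta\cup W_\rho$. The *anchor* of $w\in W$ is $v(w)=w$ if $w\in W_\rho$, and $v(w)=\pi_\rho(w)$ otherwise.

**The loss.** Let $I(w,z)=\mathbf 1\{g(w,z)>0\}$, and let $\tilde c$ be $c$ rounded to the nearest multiple of $\eta$. The table $(I(w,z),\tilde c(w,z))_{w\in W}$ takes finitely many values as $z$ varies. Number these tables by positive integers, and let $T(z)$ be the number of the table of $z$. Draw $\tau_1,\dots,\tau_n$ independently and uniformly from $(0,1)$, and define
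$$\ell(u,z)=\sum_{v\in W_\rho}\Big[(u^I_v-I(v,z))^2+(u^c_v-\tilde c(v,z))^2\Big]+\sum_{i=1}^n\Big[\tau_i(T(z)-u_i)_++(1-\tau_i)(u_i-T(z))_+\Big].\tag{2}$$
This loss is convex, does not depend on $P$, and has $k=2|W_\rho|+n$ outputs.

**The path.** Each $u_i(x)$ is a conditional quantile of $T(z)$, so it names a table. Let $z_i$ be any outcome with that table. For $L_\mu=\tilde c+\mu I$, set
$$\widehat L_\mu(w)=u^c_{v(w)}(x)+\mu\,u^I_{v(w)}(x)+\frac1n\sum_{i=1}^n\big[L_\mu(w,z_i)-L_\mu(v(w),z_i)\big],\tag{3}$$
omitting the last term when $n=0$. Let $\boldsymbol w_\mu(x)$ minimize $\widehat L_\mu$ over $W$.

> **Algorithm 1: Path Calibration**
>
> **Input:** The reference, the rules $\boldsymbol w_\mu$ for $\mu\in\eta\mathbb Z\cap[0,2/\alpha]$, and $n_{\rm val}$ independent draws from $P$.
>
> **Step 1:** Compute each rule's validation cost and violation rate.
>
> **Step 2:** Among probability mixtures of these rules with validation violation at most $\alpha(1-\eta)$, minimize validation cost.
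>
> **Output:** A basic optimal solution $\widehat{\boldsymbol w}$, which mixes at most two rules.

**Rationale.** The squared-error outputs give exact values at the anchors. The quantile outputs act as independent conditional samples, and they only need to estimate the difference between a decision and its anchor. For a competitive decision this difference has small variance, since otherwise moving to the safer anchor would be worth its cost.

## 3 Theoretical Guarantees for Convex Pretraining

### 3.1 Behavior of Safe Rounding

**Assumption 1** (Regularity and a strictly safe reference). *The set $\Omega$ is a compact convex subset of the Euclidean unit ball and contains $0$. For every $z$, the cost $c(\cdot,z)$ is $1$-Lipschitz with $|c|\le1$. For some $\kappa\ge1$ and every $z$, the constraint $g(\cdot,z)$ is convex and $\kappa$-Lipschitz with $g(0,z)\le-1$.*

Joint constraints are included by taking their maximum.

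**Lemma 1** (Rounding preserves safety). *Under Assumption 1, $|\pi_r(w)-w|\le2r$ and $I(\pi_r(w),z)\le I(w,z)$ for all $w$ and $z$.*

### 3.2 Theoretical Guarantees

**Theorem 1** (Feasibility and global optimality). *Suppose Assumption 1 holds. For a universal constant $K$, the loss (2) has*
$$k\le K\left(\frac{\kappa d}{\alpha\varepsilon^2}\log\frac{\kappa}{\alpha\beta\varepsilon}\right)^{d/(d+1)}$$
*outputs. Fix any $P$ before the levels $\tau_i$ are drawn, and let $n_{\rm val}\ge K(\alpha\varepsilon)^{-2}\log(1/(\alpha\beta\varepsilon))$.*

*(i) For every value of the levels, $\widehat{\boldsymbol w}$ is feasible with probability at least $1-\beta$.*

*(ii) With probability at least $1-2\beta$ over the levels and the validation data, $\widehat{\boldsymbol w}$ is feasible and $C(\widehat{\boldsymbol w})\le\mathrm{OPT}(P)+\varepsilon$.*

*Taking $\rho=\eta$ and $n=0$ instead gives a nonrandom loss with at most $2(81\kappa/\varepsilon)^d$ outputs and the same guarantees.*

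The lower bounds concern the following *linear problem*, which satisfies Assumption 1 with $\kappa=5$:
$$\Omega=\{|w|\le1\},\qquad \mathcal Z=\{z\in\mathbb R^d:|z|\le5\},\qquad c(w,z)=-w_1,\qquad g(w,z)=\langle z,w\rangle-1.\tag{4}$$
Its cost is known, so all of the difficulty comes from the chance constraint.

**Theorem 2** (One distribution is hard for all convex losses). *Let $d\ge2$ and $\alpha\in(0,1/4]$. There are $c_d,\varepsilon_d>0$, depending only on $d$, with the following property. For every $\varepsilon\in(0,\varepsilon_d)$ there is a distribution $P$ for problem (4) such that, for every convex loss with*
$$k\le c_d\,\frac{\varepsilon^{-2d/(d+1)}}{\log(1/\varepsilon)}$$
*outputs, every feasible rule based on that loss costs more than $\mathrm{OPT}(P)+\varepsilon$.*

Because $P$ is chosen first, Theorem 2 covers random losses and losses designed with knowledge of $P$. For fixed $d\ge2$, $\alpha\le1/4$, $\kappa\ge5$ and $\beta$, Theorems 1 and 2 match within a factor $O(\log^2(1/\varepsilon))$.

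**Theorem 3** (Randomization is necessary). *Let $d\ge2$, $\alpha\in(0,1/4]$ and $\varepsilon>0$. For every convex loss for problem (4) with*
$$1\le k\le\left(\frac{10^{-6}}{d\varepsilon}\right)^{(d+1)/2}$$
*outputs, there is a distribution $P$ with three contexts on which every feasible rule based on that loss costs more than $\mathrm{OPT}(P)+\varepsilon$.*

Since $(d+1)/2>2d/(d+1)$ for $d\ge2$, randomization improves the exponent in every such dimension. At $\varepsilon=10^{-7}/d$, fixed losses need exponentially many outputs in $d$, while (2) needs polynomially many.

**The role of convexity.** A nonconvex loss can minimize $\mathbb E[c+\mu I\mid x]$ directly for each multiplier in Algorithm 1. This uses $O(d/(\alpha\varepsilon))$ outputs, and Steps 3 and 4 of Appendix B give the same guarantees. The exponent $2d/(d+1)>1$ is therefore a price of convexity.

**Scope.** The theorems count real outputs. They do not bound the data or computation needed to fit $u(\cdot)$. The lower bounds allow infinite precision. In the upper bound, each quantile output is an integer that can be long for general constraints. For problem (4), Sauer's lemma leaves at most $(|W|+1)^{d+1}$ tables, so these integers have $O(d^2\log(1/\varepsilon))$ bits.

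## 4 Conclusion

Under Assumption 1, exact convex pretraining followed by calibration can approach the global chance-constrained optimum. The worst-case number of outputs has exponent $2d/(d+1)$, and for $d\ge2$ no fixed loss attains this exponent on all distributions. Three questions remain open: the exact logarithmic factor, the exponent for fixed losses (which lies between $(d+1)/2$ and $d$), and the finite-sample cost of fitting (2).

## A Additional Related Work

**Contextual optimization.** Elmachtoub & Grigas (2022) and Liu & Grigas (2021) study convex surrogates under known constraints. Sun et al. (2023) and Im et al. (2025) combine prediction with robust optimization over calibrated sets. Our benchmark (1) is instead the best chance-feasible rule. Lemma 1 uses the interpolation mechanism of Anonymous (2026). Mixing Lagrangian solutions is standard in constrained learning (Cotter et al., 2019).

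**Prediction dimension.** The closest lower bounds are those of Ramaswamy & Agarwal (2016) and Finocchiaro et al. (2021). They bound the dimension of exactly consistent convex surrogates through affine slices of distributions that share a minimizer. The first step in the proof of Theorem 3 is their idea. Dearborn & Frongillo (2020) prove related impossibility results for modes. Our results give rates in the excess cost, and Theorem 2 fixes the distribution before the loss.

**Randomized approximation.** Estimator (3) is a control-variate construction of the kind used in parametric integration (Heinrich & Sindambiwe, 1999). Quantile regression at random levels appears in Dabney et al. (2018). The exponent $2d/(d+1)$ also governs the size of point sets that approximate all halfspace probabilities (Alexander, 1990; Matoušek, 1995). Those bounds do not apply to arbitrary real outputs that only need to identify one good decision.

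**Lower-bound tools.** Hiding a spike in Gaussian noise is a standard device against linear measurements (Price & Woodruff, 2013). Lemma 4 extends it to minimizers of arbitrary convex losses, using the change of variables behind objective perturbation in differential privacy (Chaudhuri et al., 2011). Theorem 3 uses the change of density of Lewis (1978). It amounts to a lower bound on a width in $L_1$, a type of problem connected to matrix rigidity (Malykhin, 2024).

## B Proof of the Upper Bound

**Proof of Lemma 1.** We have $|\pi_r(w)-w|\le r/\kappa+r|w|\le2r$. Lipschitz continuity and convexity give
$$g(\pi_r(w),z)\le g((1-r)w,z)+r\le(1-r)g(w,z).\qquad\square$$

**Proof of Theorem 1.** Put $N=(\kappa M)^{d/(d+1)}\ge1$. The unclipped value of $\rho$ satisfies $(3\kappa/\rho)^d=N$ and $M\rho=3N$. Clipping up to $\eta$ only reduces the bound on $|W_\rho|$, and gives $n=0$. Clipping down to $1$ reduces $n$, and gives $W_\rho=\{0\}$. In all cases $k\le9N$, which is the stated bound.

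*Step 1: concentration at a fixed context.* Fix $x$. The squared-error outputs are conditional means. Since $T\ge1$, the minimum-norm minimizer of the $i$th quantile loss is the left $\tau_i$-quantile. Over the random levels, the tables of $z_1,\dots,z_n$ are therefore independent draws from their conditional law.

Write $L_\mu(w)=\mathbb E[L_\mu(w,z)\mid x]$. If $n=0$, then $\widehat L_\mu=L_\mu$ on $W$. Suppose $n>0$, and put
$$h=\frac{2\Lambda}{\alpha n}\le\frac{\eta^2}{\rho}\le\eta.$$
By Lemma 1, $I(w,z)-I(v(w),z)$ is a Bernoulli variable. Let $q(w)$ be its conditional mean and $\hat q(w)$ its sample mean. Also, $|\tilde c(w,z)-\tilde c(v(w),z)|\le3\rho$.

Apply the Bernstein and Hoeffding inequalities. Except with probability $4|W|e^{-\Lambda}\le\alpha\eta\beta/4$, every $w\in W$ satisfies
$$|\hat q(w)-q(w)|\le\sqrt{2q(w)\Lambda/n}+\Lambda/n,$$
and its cost difference is estimated within $3\rho\sqrt{2\Lambda/n}\le3\eta$. Call $x$ *good* when this holds. At a good context, for all $\mu\in[0,2/\alpha]$,
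$$\mu|\hat q-q|\le\sqrt{2\mu qh}+h,\qquad |\widehat L_\mu(w)-L_\mu(w)|\le4\eta+\eta\sqrt{2\mu q(w)/\rho}.\tag{5}$$

*Step 2: the minimizers have small variance.* Let $w^*$ minimize $L_\mu$ over $W$, and let $\hat w=\boldsymbol w_\mu(x)$. Comparing each with its anchor gives $\mu q(w^*)\le3\rho$ and $\mu\hat q(\hat w)\le3\rho$. By (5),
$$\mu q(\hat w)\le3\rho+\tfrac12\mu q(\hat w)+2h,$$
so $\mu q(\hat w)\le10\rho$. The errors in (5) at $w^*$ and $\hat w$ are thus at most $7\eta$ and $9\eta$, and $L_\mu(\hat w)\le L_\mu(w^*)+16\eta$.

Rounding the cost loses at most $\eta$. Replacing any $w\in\Omega$ by $\pi_\eta(w)$ loses at most $2\eta$. Hence, at a good context, $\hat w$ minimizes $\mathbb E[c+\mu I\mid x]$ over $\Omega$ within $19\eta$. When $n=0$, this holds at every context.

At any context the error is at most $4/\alpha$. By Fubini's theorem and Markov's inequality, with probability at least $1-\beta$ over the levels, the contexts that are not good have mass at most $\alpha\eta/4$. On this event,
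$$C(\boldsymbol w_\mu)+\mu\big(V(\boldsymbol w_\mu)-\alpha\big)\le\mathrm{OPT}(P)+20\eta\qquad\text{for all }\mu\in[0,2/\alpha].\tag{6}$$

*Step 3: a good mixture exists.* Rounding $\mu$ down to the grid costs at most $\eta$ in (6). The minimax theorem then gives a mixture of the grid rules whose cost and violation satisfy
$$C+\frac2\alpha(V-\alpha)_+\le\mathrm{OPT}(P)+21\eta.$$
If $V>\alpha$, switch to the reference with probability $1-\alpha/V$. This adds at most $2(V-\alpha)/\alpha$ to the cost. Then switch to the reference with a further probability $2\eta$. The resulting mixture has violation at most $\alpha(1-2\eta)$ and cost at most $\mathrm{OPT}(P)+25\eta$.

*Step 4: validation.* There are at most $2/(\alpha\eta)+2$ candidate rules. Given the levels, Hoeffding's inequality shows that, with probability at least $1-\beta$, all validation violation rates are accurate within $\alpha\eta$ and all validation costs within $\eta$. The same then holds for every mixture.

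The reference always passes the test in Algorithm 1, and on this event every passing mixture is feasible. This proves (i). The mixture from Step 3 also passes, so the output costs at most $\mathrm{OPT}(P)+27\eta$. This proves (ii). $\square$

## C Proofs of the Lower Bounds

### C.1 A Family of Linear Instances

Let $m=d-1$. Write $w=(t,y)\in\mathbb R\times\mathbb R^m$ and $y'=y/(4\sqrt m)$. Let $\nu$ be the uniform law of $(a,b)\in[-\frac12,\frac12]^m\times[0,1]$, and identify $(a,b)$ with the outcome
$$z=\frac{(4,\,-a/\sqrt m)}{1+4b}\in\mathcal Z.$$
The violation indicator of $w$ is then
$$\mathbf 1_w(a,b)=\mathbf 1\{b<s(w,a)\},\qquad s(w,a)=t-\tfrac14-\langle a,y'\rangle.$$
Since $|\langle a,y'\rangle|\le1/8$, we always have $s\le1$. Therefore
$$\int\mathbf 1_w\,d\nu=\mathbb E_a\,s(w,a)_+\ge t-\tfrac14,\qquad\text{with equality if }t\ge\tfrac38.\tag{7}$$
Define the test region
$$\Omega_0=\Big[\tfrac38,\tfrac58\Big]\times\Big[\tfrac1{4\sqrt m},\tfrac1{2\sqrt m}\Big]^m\subseteq\Omega.$$
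For $f$ with $\int f\,d\nu=0$ and $|f|\le1/2$, let
$$P_f=(1-4\alpha)\,\delta_{\{z=0\}}+4\alpha(1+f)\nu.$$

In our instances, $z\mid x$ has law $P_{f_x}$. One *neutral* context has probability $1/2$ and $f_x=0$. Define the *gain* of a rule by
$$\gamma(\boldsymbol w)=-\mathbb E\int f_x\mathbf 1_{\boldsymbol w(x)}\,d\nu.$$

**Lemma 2** (Gain controls excess cost). *Suppose a rule has gain $\gamma^*\ge0$ and takes values in $\Omega_0$ outside the neutral context. Then every feasible rule satisfies $C(\boldsymbol w)-\mathrm{OPT}(P)\ge\gamma^*-\gamma(\boldsymbol w)$.*

*Proof.* By (7), $V(\boldsymbol w)\ge4\alpha(\mathbb Et-\frac14-\gamma(\boldsymbol w))$. Feasibility therefore gives $C(\boldsymbol w)=-\mathbb Et\ge-\frac12-\gamma(\boldsymbol w)$.

Let $\bar t$ be the mean of $t$ under the given rule, conditional on a nonneutral context. Since $|\int f\mathbf 1_w\,d\nu|=|\int f(\mathbf 1_w-\frac12)\,d\nu|\le\frac14$, we have $\gamma^*\le\frac18$. At the neutral context use $(t_0,0)$, where $t_0=1+2\gamma^*-\bar t\in[\frac38,\frac78]$. Equality now holds in (7) at every context, so this rule has violation $\alpha$ and cost $-\frac12-\gamma^*$. $\square$

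### C.2 Proof of Theorem 2

Constants in this subsection depend only on $d$. Fix an integer $Q\ge16m$. Let $\varphi(a,b)\in\mathbb R^D$ list the functions
$$\sqrt2\cos2\pi(\langle n,a\rangle+jb),\quad\sqrt2\sin2\pi(\langle n,a\rangle+jb),\qquad n\in\{1,\dots,Q\}^m,\quad j\in\{Q+1,\dots,2Q\}.$$
They are orthonormal in $L_2(\nu)$ and have mean zero. Moreover, $|\varphi|^2=D=2Q^d$ everywhere. Put $\psi_w=\int\mathbf 1_w\varphi\,d\nu$, and let $J$ be uniform on $\Omega_0$.

**Lemma 3** (Geometry of the perturbations). *There are constants $c_0\in(0,1]$ and $K_0$ such that:*

*(i) $|\psi_w|\le Q^{-1/2}$ and $|\psi_w-\psi_{w'}|^2\le2|w-w'|$ on $\Omega$.*

*(ii) $|\psi_w|\ge c_0Q^{-1/2}$ on $\Omega_0$.*

*(iii) The unit vectors $e_w=\psi_w/|\psi_w|$ satisfy $\mathbb E\,e_Je_J^\top\preceq\sigma^2I$, where $\sigma^2=K_0Q^{-d}$.*

*Proof.* (i) For fixed $a$, the function $\mathbf 1_w(a,\cdot)$ is the indicator of an interval, so its $j$th Fourier coefficient has modulus at most $1/(\pi j)$. Bessel's inequality gives $|\psi_w|^2\le2\sum_{j>Q}(\pi j)^{-2}\le1/Q$. It also gives $|\psi_w-\psi_{w'}|^2\le\nu(\mathbf 1_w\ne\mathbf 1_{w'})\le2|w-w'|$.

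(ii) On $\Omega_0$ we have $0\le s\le1$. Integrate first over $b\in[0,s]$. The term from $b=0$ vanishes after integration in $a$, because $n\neq0$. The Fourier coefficient of $\mathbf 1_w$ at $(n,j)$ therefore has modulus
$$\frac1{2\pi j}\prod_{l=1}^m\big|\operatorname{sinc}(n_l-jy'_l)\big|,\qquad \operatorname{sinc}(r)=\frac{\sin\pi r}{\pi r}.$$
Each $jy'_l$ lies in $[1,Q]$. Taking $n_l$ to be a nearest integer makes every factor at least $2/\pi$. Summing the squared coefficients over $j$ proves (ii).

(iii) Write $\langle\theta,\varphi\rangle=2\operatorname{Re}\sum_jh_j(a)e^{2\pi ijb}$, so that $\int h_j=0$ and $2\sum_j\|h_j\|_2^2=|\theta|^2$. Extend $h_j$ by zero outside the cube, and let $\hat h_j$ be its Fourier transform. For $w\in\Omega_0$,
$$\langle\theta,\psi_w\rangle=2\operatorname{Re}\sum_j\frac{e^{2\pi ij(t-1/4)}}{2\pi ij}\,\hat h_j(jy').$$
Integrate the square of the right side over $t\in[0,1]$ and $y'\in\mathbb R^m$. Orthogonality in $t$ and Plancherel's theorem in $y'$ bound the result by a constant times $\sum_jj^{-2-m}\|h_j\|_2^2$. Hence $\mathbb E\langle\theta,\psi_J\rangle^2=O(Q^{-d-1})|\theta|^2$, and (ii) gives the claim. $\square$

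**The hard distribution.** For a number $A\ge1$ chosen below, set
$$f_\theta=\frac{\langle\theta,\varphi\rangle}{8A\sqrt D},\qquad B=\{\theta:\|f_\theta\|_\infty\le\tfrac12\},\qquad B_0=\{\theta:\|f_\theta\|_\infty\le\tfrac14\}.$$
If $|v|\le1$, then $\|f_{Av}\|_\infty\le1/8$, so $B_0\pm Av\subseteq B$.

A nonneutral context consists of three independent variables: $\xi\sim N(0,I_D)$, the location $J$, and a uniform sign $S$. Put $\theta=\xi+SAe_J$. Let $f_x=f_\theta$ if $\theta\in B$, and $f_x=0$ otherwise. This distribution does not depend on the loss.

Given a loss, write $u(\theta)$ for the resulting prediction. Let $\Pi_0$ be the law of $u(\xi)$, and let $\Pi_w$ be the law of $u(\xi+SAe_w)$.

**Lemma 4** (Convex minimizers cannot locate the shift). *For every convex loss with $k$ outputs,*
$$\mathbb E\,\mathrm{TV}(\Pi_J,\Pi_0)\le\mathbb P(\xi\notin B_0)+kA^2\sigma^2.\tag{8}$$

*Proof. Step 1: smoothing.* We make three modifications, in order:

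1. Add $\lambda|u|^2$ to the loss.
2. Convolve the loss in $u$ with a smooth, compactly supported probability density.
3. Subtract $\langle\zeta,u\rangle$ from the expected loss, where $\zeta$ is an independent centered isotropic Gaussian vector.

Remove these modifications in reverse order. For each $\theta$, strong convexity makes the minimizers converge as the noise, and then the convolution width, tend to zero. As $\lambda\downarrow0$, they converge to the minimum-norm minimizer. Total variation is lower semicontinuous under weak convergence, so by Fatou's lemma each limit preserves (8). It thus suffices to prove (8) with all three modifications in place.

By convexity, the original loss is bounded on compact sets of $u$, uniformly in $z$. We may therefore differentiate the smoothed loss under the expectation.

*Step 2: the density of the prediction.* For $\theta\in B$, let $F_\theta(u)=\mathbb E_{P_{f_\theta}}\ell(u,z)$. This function is smooth and strongly convex, so its gradient is a diffeomorphism of $\mathbb R^k$. The prediction solves $\nabla F_\theta(u)=\zeta$, and hence has density
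$$p(u\mid\theta)=p_\zeta\big(\nabla F_\theta(u)\big)\,\det\nabla^2F_\theta(u).\tag{9}$$
For fixed $u$, the gradient is an affine function of $\theta$ whose linear part has rank at most $k$. Let $R_u$ be the orthogonal projection onto the row space of that linear part. Put
$$r=R_ue_w,\qquad v=e_w-r.$$
Replacing $\theta$ by $\theta\pm Av$ leaves the first factor of (9) unchanged.

*Step 3: the determinant.* Fix $\theta\in B_0$, and let $H=\nabla^2F_\theta(u)$. Define a measure with positive semidefinite values by
$$\mathsf W(dz)=4\alpha\,(1+f_\theta(z))\,H^{-1/2}\,\nabla^2\ell(u,z)\,H^{-1/2}\,\nu(dz).$$
Its total is at most $I_k$. Put $h=f_{Av}/(1+f_\theta)$ and $Y=\int h\,d\mathsf W$. Then $|h|\le1/6$, so $\|Y\|\le1/6$. Also,
$$\nabla^2F_{\theta\pm Av}(u)=H^{1/2}(I\pm Y)H^{1/2}.$$
It follows that
$$p(u\mid\theta+Av)\,p(u\mid\theta-Av)=p(u\mid\theta)^2\det(I-Y^2).\tag{10}$$

The product of two positive semidefinite matrices has nonnegative trace. Using $h(z)h(z')\le(h(z)^2+h(z')^2)/2$, we obtain
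$$\operatorname{tr}Y^2=\iint h(z)h(z')\operatorname{tr}\big(\mathsf W(dz)\mathsf W(dz')\big)\le\int h(z)^2\operatorname{tr}\mathsf W(dz).$$
For fixed $(\theta,u)$, neither $R_u$ nor $\mathsf W$ depends on $w$. Taking $w=J$ and applying Lemma 3(iii) gives
$$\mathbb E_J\,h(z)^2\le\frac{16}{9}\cdot\frac{\mathbb E_J\langle e_J,(I-R_u)\varphi(z)\rangle^2}{64D}\le\frac{\sigma^2}{36}.$$
Consequently,
$$\mathbb E_J\operatorname{tr}Y^2\le k\sigma^2/36,\qquad \mathbb E_J|r|^2\le k\sigma^2.\tag{11}$$

*Step 4: a common submeasure.* Let $\phi$ be the standard Gaussian density on $\mathbb R^D$. The law $\Pi_w$ dominates the measure with density
$$\begin{aligned}
\frac12\sum_\pm\int_B\phi(\theta\mp Ae_w)\,p(u\mid\theta)\,d\theta
&\ge\frac12\sum_\pm\int_{B_0}\phi(\theta\mp Ar)\,p(u\mid\theta\pm Av)\,d\theta\\
&\ge\int_{B_0}\phi(\theta)\,p(u\mid\theta)\,e^{-A^2|r|^2/2}\sqrt{\det(I-Y^2)}\,d\theta.
\end{aligned}$$
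The first inequality translates $\theta$ by $\pm Av$, which is constant for fixed $u$. The second uses the arithmetic–geometric mean inequality and (10).

The factor $e^{-A^2|r|^2/2}\sqrt{\det(I-Y^2)}$ lies in $[0,1]$, so $\Pi_0$ also dominates the measure in the last line. This factor is at least $1-A^2|r|^2/2-\operatorname{tr}Y^2$. By (11), the mass of the common submeasure, averaged over $w=J$, is at least $\mathbb P(\xi\in B_0)-kA^2\sigma^2$. This proves (8). $\square$

**Proof of Theorem 2.** The Gaussian process $\langle\xi,\varphi(a,b)\rangle/\sqrt D$ has unit variance, and its canonical distance is $O(Q)$ times the Euclidean distance. Lemma 3(i) controls the process $\sqrt Q\langle\xi,\psi_w\rangle$. By Dudley's entropy bound, both have expected absolute supremum $O(\sqrt{\log Q})$.

Put $\delta_0=c_0/30$, and take $A=K_1\sqrt{\log Q}$ with $K_1$ sufficiently large. Using Markov's inequality for the first bound, we get
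$$\mathbb P(\xi\notin B_0)\le\delta_0,\qquad \frac{\sqrt Q}{A}\,\mathbb E\sup_{w\in\Omega}|\langle\xi,\psi_w\rangle|\le\delta_0.\tag{12}$$
Suppose that $Q$ is large enough that $\sigma\le\delta_0$, and that $kA^2\sigma^2\le\delta_0$. The second condition permits $k$ up to a constant times $Q^d/\log Q$.

Set $U=1/(8\sqrt{DQ})$. At a nonneutral context,
$$\int f_x\mathbf 1_w\,d\nu=U\,\mathbf 1\{\theta\in B\}\,\sqrt Q\left(\frac{\langle\xi,\psi_w\rangle}{A}+S\langle e_J,\psi_w\rangle\right).\tag{13}$$

Let $\boldsymbol w$ be any rule based on the loss. Given $J=w$, the prediction has law $\Pi_w$. If it had law $\Pi_0$ instead, the decision would be independent of $J$, and Lemma 3 would give $\sqrt Q\,\mathbb E|\langle e_J,\psi_{\boldsymbol w}\rangle|\le\sigma$. The quantity $\sqrt Q|\langle e_J,\psi_{\boldsymbol w}\rangle|$ lies in $[0,1]$. By Lemma 4, its true mean is at most $\sigma+2\delta_0\le3\delta_0$. Equations (12) and (13) now give
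$$\gamma(\boldsymbol w)\le\frac U2\cdot4\delta_0.$$

For comparison, take the rule that chooses $J$ when $S=-1$, and a fixed point of $\Omega_0$ when $S=1$. Since $\xi\in B_0$ implies $\theta\in B$, Lemma 3, (12) and (13) show that its gain satisfies
$$\gamma^*\ge\frac U2\left(\frac{c_0(1-\delta_0)}2-\delta_0-\sigma\right)\ge\frac U2\left(\frac{c_0}2-3\delta_0\right).$$
By Lemma 2, every feasible rule based on the loss has excess cost at least $c_0U/8=c_1Q^{-(d+1)/2}$, for a constant $c_1>0$. Choose the largest $Q$ for which this exceeds $\varepsilon$. For small $\varepsilon$ we have $Q^d\asymp\varepsilon^{-2d/(d+1)}$, which completes the proof. $\square$

### C.3 Proof of Theorem 3

We use two published results.

- **Subgradient interchange** (Rockafellar & Wets, 1982). For a finite convex integrand with finite expectation at every $u$, each subgradient of the expectation is the expectation of a measurable selection of subgradients.
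- **Lewis basis** (Lewis, 1978). Every $k'$-dimensional subspace of $L_1(\nu)$ has a basis $\Phi=(\Phi_1,\dots,\Phi_{k'})$ with $\int\Phi\Phi^\top/|\Phi|\,d\nu=I/k'$. In particular, $\int|\Phi|\,d\nu=1$.

*Step 1: invisible perturbations.* Let $u_0$ be the prediction under $P_0$. Choose $G(z)\in\partial\ell(u_0,z)$ with $\mathbb E_{P_0}G=0$. Let $\mathcal F\subseteq L_1(\nu)$ be spanned by $1$ and the coordinates of $G$. Its dimension $k'$ is at most $k+1$.

Suppose $|f|\le1/2$ and $f$ annihilates $\mathcal F$. Then $\mathbb E_{P_f}G=0$, so
$$\mathbb E_{P_f}[\ell(u,z)-\ell(u_0,z)]=\mathbb E_{P_f}\big[\ell(u,z)-\ell(u_0,z)-\langle G(z),u-u_0\rangle\big].$$
The integrand on the right is nonnegative, and $P_f$ has the same null sets as $P_0$. Thus $P_f$, $P_{-f}$ and $P_0$ have the same set of minimizers, and hence the same prediction.

Give the contexts $f$ and $-f$ probability $1/4$ each. Every rule based on the loss then has gain zero. Suppose that $w^+,w^-\in\Omega_0$ satisfy
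$$\Delta:=\int f\,(\mathbf 1_{w^+}-\mathbf 1_{w^-})\,d\nu>0.$$
Choosing $w^-$ at $f$ and $w^+$ at $-f$ has gain $\Delta/4$. By Lemma 2, it suffices to find such $f,w^+,w^-$ with $\Delta>4\varepsilon$.

*Step 2: oscillating slabs.* Put $\delta=41\varepsilon$. The hypothesis on $k$ implies $d\varepsilon\le10^{-6}$, so $d\delta\le1/8$. With $j_0=\lfloor m/2\rfloor$, define
$$\chi(r)=\binom m{j_0}^{-1}\sum_{j=0}^m(-1)^j\binom mj\mathbf 1\{j\delta\le r<(j+1)\delta\},\qquad \chi_w(a,b)=\chi(b-s(w,a)).$$
Then $|\chi|\le1$. Since $2^m\le d\binom m{j_0}$ and $\sin^2r\le|r|$, its Fourier transform satisfies
$$|\hat\chi(\omega)|^2\le(d\delta)^2|\sin\pi\omega\delta|^{2m}\le(d\delta)^2(\pi\delta|\omega|)^m.$$

Let $h\in L_2(\nu)$, extended by zero. The Fourier transform in $t$ of $\int\chi_wh\,d\nu$ has modulus $|\hat\chi(\omega)|\,|\hat h(\omega y',\omega)|$. Plancherel's theorem gives
$$\iint\Big(\int\chi_wh\,d\nu\Big)^2dt\,dy'\le\sup_{\omega\ne0}\frac{|\hat\chi(\omega)|^2}{|\omega|^m}\,\|h\|_2^2\le(d\delta)^2(\pi\delta)^m\|h\|_2^2.$$
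Now let $J$ be uniform on $\Omega_0\cap\{t\le1/2\}$. This set has volume $(16m)^{-m}/8$ in the coordinates $(t,y')$. Hence
$$\mathbb E\Big(\int\chi_Jh\,d\nu\Big)^2\le\bar\sigma^2\|h\|_2^2,\qquad \bar\sigma=(51d\delta)^{(d+1)/2}.\tag{14}$$
The hypothesis on $k$ gives $k'\bar\sigma\le2(2091\cdot10^{-6})^{(d+1)/2}\le1/50$.

*Step 3: exact orthogonality.* Let $\Phi$ be a Lewis basis of $\mathcal F$. Since $1\in\mathcal F$, we have $|\Phi|>0$ almost everywhere. The set $E=\{|\Phi|\le32\}$ has $\nu(E^c)\le1/32$. Define
$$b_w=\int_E\chi_w\Phi\,d\nu,\qquad \tilde f_w=\chi_w\mathbf 1_E-k'\,\frac{\langle b_w,\Phi\rangle}{|\Phi|}.$$
The Lewis identity gives $\int\tilde f_w\Phi\,d\nu=0$. Applying (14) to each coordinate of $\Phi\mathbf 1_E$ gives
$$\mathbb E|b_J|^2\le\bar\sigma^2\int_E|\Phi|^2\,d\nu\le32\bar\sigma^2.$$
By Markov's inequality, $\mathbb P(k'|b_J|>1/4)\le512/2500<1/2$.

Consider the slab $S_w=\{j_0\delta\le b-s(w,a)<(j_0+1)\delta\}$. It has measure $\delta$, and $\chi_w=(-1)^{j_0}$ on it. Its indicator is $\mathbf 1_{w^+}-\mathbf 1_{w^-}$, where $w^+,w^-\in\Omega_0$ are obtained by increasing $t$ by $(j_0+1)\delta$ and $j_0\delta$.

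Each point belongs to $S_J$ with probability at most $8\delta$. Thus $\mathbb E\,\nu(S_J\setminus E)\le\delta/4$, and $\mathbb P(\nu(S_J\setminus E)>\delta/2)\le1/2$. Some $w$ therefore satisfies both $k'|b_w|\le1/4$ and $\nu(S_w\setminus E)\le\delta/2$. For this $w$,
$$\|\tilde f_w\|_\infty\le\frac54,\qquad \Big|\int_{S_w}\tilde f_w\,d\nu\Big|\ge\frac\delta2-\frac\delta4=\frac\delta4.$$
Taking $f=\pm\frac25\tilde f_w$ with the appropriate sign gives $|f|\le1/2$ and $\Delta\ge\delta/10>4\varepsilon$, as Step 1 required. $\square$
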